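# Linear Aggregation of Arbitrary Estimators without Sample Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear aggregation of $M\ge 2$ arbitrary estimators of a bounded regression function, when the estimators and the aggregate use the same $n$ observations. The design is random and non-atomic. We show that the optimal remainder in the oracle inequality is $\min(1,\sqrt M\,n^{-1/4})$, in contrast with the rate $M/n$ for fixed functions. Optimality is over a class of error distributions defined by an upper bound on the variance and a lower bound on the density, for an explicit range of these two bounds. The upper bound covers Gaussian errors, while the matching lower bound uses a non-Gaussian distribution. For Gaussian errors and $M\le n$ we prove the lower bound $(M/n)^{1/3}$, up to a logarithmic factor. The exact Gaussian rate remains open.

## 1 Introduction

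Let the sample $D_n=((X_1,Y_1),\dots,(X_n,Y_n))$ follow the model
$$Y_i=f(X_i)+\xi_i,\qquad i=1,\dots,n.\tag{1}$$
The $X_i$ are i.i.d. with distribution $P^X$ on a Borel set $\mathcal X\subset\mathbf R^d$. The errors $\xi_i$ are i.i.d. with a centered distribution $Q$, and are independent of the $X_i$. The function $f$ belongs to the class $\mathcal F_0$ of Borel functions with $|f|\le L$. The risk of an estimator $T_n$ is $R(T_n,f)=\mathbf E\|T_n-f\|^2$, where $\|\cdot\|$ is the norm of $L_2(P^X)$.

Given arbitrary estimators $f_{n,1},\dots,f_{n,M}$ computed from $D_n$, put $f^*_\lambda=\sum_j\lambda_jf_{n,j}$. The first problem stated by Tsybakov (2003), following Nemirovski (2000), is this one.

**Problem (L).** Construct from $D_n$ an estimator $\tilde f_n$ such that, for all $f\in\mathcal F_0$,
$$R(\tilde f_n,f)\le\inf_{\lambda\in\mathbf R^M}R(f^*_\lambda,f)+\Delta_{n,M},\tag{2}$$
with the remainder $\Delta_{n,M}$ as small as possible.

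Tsybakov solved an idealized version, in which the $f_{n,j}$ are fixed functions. There the remainder $M/n$ is attained for every error distribution with finite variance, and it is optimal for Gaussian errors when $M\le n$. Sample splitting does not carry this result over to (2). It compares the aggregate with estimators computed from fewer observations, and the risk of an arbitrary procedure can change by a constant when one observation is removed.

Sharp oracle inequalities without splitting are known, in fixed design, for structured estimators. For model selection, Leung and Barron (2006) treat projections, Dalalyan and Salmon (2012) and Bellec (2018) treat affine estimators, and Bellec and Zhang (2021) treat Lipschitz estimators. The closest result on linear aggregation is that of Peng (2026), who finds the optimal rate for certain classes of affine estimators. Baraud, Giraud and Huet (2014) allow arbitrary estimators, but their bounds have a leading constant larger than one and contain additional approximation terms. Luo and Barber (2024) prove impossibility results for the related task of testing the performance of a black-box algorithm.

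Here we treat Problem (L) as stated, with no restriction on the estimators or on the coefficients. For a non-atomic design, and over the classes of error distributions specified in Corollary 1, the optimal rate is
$$\psi_n(M)=\min\Big(1,\ \frac{\sqrt M}{n^{1/4}}\Big).$$
Thus two estimators already cost $n^{-1/4}$ instead of $1/n$, and the remainder tends to zero if and only if $M=o(\sqrt n)$. The idealized rate also fails for Gaussian errors. For fixed $M$ we show that the Gaussian rate lies between $n^{-1/3}/\log n$ and $n^{-1/4}$. We have not been able to close this gap.

The lower bounds come from the fact that a real coefficient has many digits. We arrange for the sample to reveal the digits of the oracle coefficient one after another. The estimators subtract the known digits and magnify the first unknown one, which predicts the part of $f$ that the sample is about to reveal. The regression functions and estimators in these examples are very irregular, as Problem (L) allows.

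Several tools are borrowed. We use the secret sharing schemes of Shamir (1979) and of Benaloh and Leichter (1990). Secret sharing was used for lower bounds on forecast aggregation by Neyman and Roughgarden (2022). We also use random sets in the spirit of Talagrand (1996), and a secrecy argument of the type introduced by Wyner (1975). The upper bound combines the predictor of Forster and Warmuth (2002) with an idea of Axelrod et al. (2020), that a few artificial observations can be hidden in a shuffled sample.

## 2 Main definition and lower bounds

An estimator is any measurable function of $(D_n,x)$. For a class $\mathcal Q$ of error distributions, set
$$\Delta_{n,M}(\mathcal Q)=\sup_{f_{n,1},\dots,f_{n,M}}\ \inf_{T_n}\ \sup_{Q\in\mathcal Q,\ f\in\mathcal F_0}\Big[R(T_n,f)-\inf_{\lambda\in\mathbf R^M}R(f^*_\lambda,f)\Big].\tag{3}$$
The estimator $T_n$ may use $P^X$ and full knowledge of the procedures $f_{n,j}$.

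**Definition 1.** *A positive function $\psi$ of $(n,M)$ is an* **optimal rate of linear aggregation of arbitrary estimators for** $\mathcal Q$ *if $c\psi\le\Delta_{n,M}(\mathcal Q)\le C\psi$ for all $n\ge1$ and $M\ge2$, with constants $0<c\le C<\infty$.*

We use two assumptions.

**(A1)** The distribution $Q$ has mean zero and variance at most $\sigma^2$, and $Q(B)\ge\alpha\,\mathrm{Leb}(B)/(4L)$ for all Borel sets $B\subset[-2L,2L]$, where $0<\alpha\le1$.

**(A2)** The distribution $P^X$ has no atoms.

Let $\mathcal Q(\sigma,\alpha)$ be the class defined by (A1). It contains $\mathcal N(0,\sigma^2)$ when $\alpha$ is small enough. Let $Q_0$ be the equal mixture of the uniform distribution on the nine points $-2L,-3L/2,\dots,2L$ and the uniform distribution on $[-9L/4,9L/4]$. Then $Q_0\in\mathcal Q(\sqrt2L,4/9)$.

Both lower bounds use a random pair $(f,\lambda)$. If $X\sim P^X$ is independent of everything else, then the inner supremum in (3) is at least
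$$\mathbf E\big(T_n(X)-f(X)\big)^2-\mathbf E\big(f^*_\lambda(X)-f(X)\big)^2.\tag{4}$$

We first reduce the case $Q=Q_0$ to a finite problem, which we call an *erasure experiment*. It consists of a random parameter $\omega$ and i.i.d. queries $Z,Z_1,\dots,Z_n$ independent of $\omega$, all taking finitely many values. A query $z$ has an answer $h(\omega,z)$, and a sign $s(\omega,z)\in\{-1,1\}$ which is a function of the answer. Each triple $(i,Z_i,h(\omega,Z_i))$ is retained independently with probability $1/3$. We observe the list $\mathcal E$ of retained triples.

**Lemma 1.** *Assume (A2). For an erasure experiment, real functions $g_1,\dots,g_M$ of $(\mathcal E,z)$, and a vector $\lambda(\omega)\in\mathbf R^M$, put*
$$\Gamma=\mathbf E\,\mathrm{Var}\big(s(\omega,Z)\mid\mathcal E,Z\big)-\mathbf E\Big(s(\omega,Z)-\sum_j\lambda_j(\omega)g_j(\mathcal E,Z)\Big)^2 .$$
*Then $\Delta_{n,M}(\{Q_0\})\ge L^2\Gamma/36$.*

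*Proof.* By scaling, take $L=2$. Let $\mu$ be uniform on $[-1/2,1/2]$ and let $\chi$ be uniform on $\{-4,\dots,4\}$, so that $Q_0=\frac12\chi*(\delta_0+\mu)$. Fix an integer $r\ge2$. Let $\mu_r$ be uniform on the midpoints of $r$ equal subintervals of $[-1/2,1/2]$.

To the possible answers $h$ assign numbers $\epsilon_h\in(0,1/r)$ that are distinct modulo the rationals $\mathbf Q$. For an answer $h$ with sign $s$, define
$$\kappa_h=\tfrac13\big(\delta_{s+\epsilon_h}+\delta_{s+\epsilon_h}*\mu_r+\delta_{-s}*\mu\big).$$
This distribution is supported in $[-2,2]$ and has mean $s/3+O(1/r)$.

By (A2), there is a map $z(\cdot)$ on $\mathcal X$ such that $z(X)$ is distributed as $Z$. Split its level sets into finitely many pieces of mass at most $1/r$. Given $\omega$, let $f$ be constant on each piece, with independent values drawn from $\kappa_{h(\omega,z)}$, where $z$ is the query of the piece.

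The points $X,X_1,\dots,X_n$ lie in different pieces with probability at least $1-(n+1)^2/r$. Up to this error in total variation, we may replace the values of $f$ at these points by conditionally independent draws from the corresponding $\kappa_h$. A response with answer $h$ then has distribution $\kappa_h*Q_0=\frac13\rho_h+\frac23\nu_h$, where
$$\rho_h=\tfrac12\,\chi*\delta_{s+\epsilon_h}*(\delta_0+\mu_r),$$
$$\nu_h=\tfrac14\,\chi*\big[\delta_{s+\epsilon_h}*(\mu+\mu_r*\mu)+\delta_{-s}*(\mu+\mu*\mu)\big].$$
The measure $\rho_h$ is concentrated on $\epsilon_h+\mathbf Q$, so it identifies $h$. Translation is continuous in $L_1$. Hence, as $r\to\infty$, the measure $\nu_h$ converges in total variation to
$$\nu=\tfrac14\,\chi*(\delta_1+\delta_{-1})*(\mu+\mu*\mu),$$
which is absolutely continuous and does not depend on $h$. Replace each $\nu_h$ by $\nu$, and call the result the ideal model.

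From $D_n$ form the list $\mathcal E$ of triples $(i,z(X_i),h)$ such that $Y_i\in\epsilon_h+\mathbf Q$. Put $f_{n,j}(x)=g_j(\mathcal E,z(x))/3$. In the ideal model, $(\omega,\mathcal E,z(X))$ is distributed as in the erasure experiment, and $(D_n,X)$ is independent of $\omega$ given $(\mathcal E,z(X))$.

We may assume $|T_n|\le2$. All integrands in (4) are then bounded uniformly in $r$. In the ideal model, replacing $f(X)$ by $s(\omega,z(X))/3$ changes the difference (4) by $O(1/r)$, and the resulting difference is at least $\Gamma/9$. So in the actual model (4) is at least $\Gamma/9-o(1)$, uniformly in $T_n$. Let $r\to\infty$. ∎

The next lemma is a form of the scheme of Benaloh and Leichter (1990). Here $\mathbf F_q$ is the field with $q$ elements.

**Lemma 2.** *Let $\mathcal A$ be a finite set. Let $V_F$, $F\subset\mathcal A$, be finite vector spaces over $\mathbf F_2$ with $V_{F'}\subset V_F$ for $F'\subset F$, and let $W$ be uniform on $V_{\mathcal A}$. There are finitely valued random variables $h_a$, $a\in\mathcal A$, with the following property. For every $F$, the family $(h_a)_{a\notin F}$ determines the coset $W+V_F$, and given this family $W$ is uniform on that coset.*

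*Proof.* Independently for each $F'\ne\mathcal A$, write $W+V_{F'}\in V_{\mathcal A}/V_{F'}$ as a uniformly random sum of terms indexed by $a\notin F'$. Let $h_a$ consist of all terms with index $a$.

If $F'\supset F$, the family $(h_a)_{a\notin F}$ contains all terms of this sum. Their distribution depends on $W$ only through $W+V_{F'}$, which is a function of $W+V_F$. If $F'\not\supset F$, at least one term is missing, so the available terms are uniform and independent of $W$. ∎

We now construct the spaces $V_F$. Let $\mathcal A$ consist of $K$ disjoint *cells* with $A$ elements each, and put $B=520K$. Choose independently and uniformly, for each cell $i$:

- an integer $b_i\in\{0,\dots,B-1\}$;
- linear forms $H_{i,1},\dots,H_{i,B+K}$ on $\mathbf F_2^A$;
- a linear form $G_{i,l}$ on $\mathbf F_2^l$, for each $l=1,\dots,K$.

We call these choices the *code*. The variables are $w=(w_a)_{a\in\mathcal A}\in\mathbf F_2^{\mathcal A}$ and $u_l\in\mathbf F_2^l$, $l=1,\dots,K$. Write $w^i$ for the restriction of $w$ to cell $i$, and $t_l$ for the first coordinate of $u_l$.

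For $F\subset\mathcal A$, let $n_i$ be the number of elements of $F$ in cell $i$. Put
$$d_i=n_i-b_i,\qquad \ell=\min\big\{l\ge1:\ \#\{i:d_i<l\}<l\big\}.$$
Then $\ell\le K+1$, and exactly $\ell-1$ cells have $d_i<\ell$. Call these cells *closed*. Define $V_F$ by the equations

(a) $w_a=0$ if $a\notin F$ or if $a$ lies in a closed cell;

(b) $u_l=0$ for $l<\ell$;

(c) $H_{i,k}w^i=0$ for all $i$ and all $k<b_i+\ell$;

(d) $H_{i,b_i+\ell}\,w^i=G_{i,\ell}\,u_\ell$ for all $i$, provided that $\ell\le K$.

When $F$ shrinks, $\ell$ does not decrease and closed cells remain closed. If $\ell$ increases, the old equations (d) follow from the new equations (b) and (c). Thus $V_{F'}\subset V_F$ for $F'\subset F$.

Call an element $a\in F$ *linked* if $\ell\le K$, the form $t_\ell$ is not identically zero on $V_F$, and $w_a=t_\ell$ on $V_F$.

**Lemma 3.** *Let $F$ contain each element independently with probability $p$, where $16K\le Ap\le130K$. Then the expected number of linked elements, with respect to $F$ and the code, is at least $c_1K$, for an absolute constant $c_1>0$.*

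*Proof.* The inequalities of Chebyshev and Markov give $\mathbf P(8K\le n_i\le B)\ge1/2$. Since $b_i$ is uniform, we have $\mathbf P(d_i=d)\le1/B$ for every $d$, and
$$\mathbf P(d_i=d,\ n_i\ge8K)\ge\frac1{2B}\quad(1\le d\le8K),\qquad \mathbf P(d_i\ge K)\ge\frac{7K}{2B}.\tag{5}$$

By symmetry, it is enough to bound the expected number of linked elements in cell 1 from below by a constant. Let $l$ be the smallest positive integer such that $\#\{i\ge2:d_i<l\}<l$. Then $l\le K$, and the set $I=\{i\ge2:d_i<l\}$ has $l-1$ elements.

Condition on $l$, $I$ and $(d_i)_{i\in I}$. The cells outside $I\cup\{1\}$ are then independent and conditioned only on $d_i\ge l$. Cell 1 is unaffected. In what follows, the forms $H_{i,k}$ are restricted to the coordinates in $F$. We use three conditionally independent events, and the inequality $\prod_{j\ge1}(1-2^{-j})>1/4$.

The first event is that $d_1=l$, $n_1\ge8K$, and the first $n_1=b_1+l$ forms of cell 1 are linearly independent. By (5), it has probability at least $1/(8B)$. On this event, $\ell=l$ and the closed cells are those in $I$. Equations (a) and (c) for cell 1 have a unique nonzero solution $v$, and $H_{1,n_1}v=1$. By invariance under changes of basis, $v$ is uniform among the nonzero vectors on these $n_1$ coordinates. Its expected number of nonzero coordinates is therefore at least $4K$.

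The second event is that, for every $i\notin I\cup\{1\}$, the form $H_{i,b_i+l}$ is not in the span of the preceding forms of cell $i$. For a given $i$, this fails with probability at most
$$\mathbf E\big(2^{\,l-1-d_i}\mid d_i\ge l\big)\le\frac{1/B}{7K/(2B)}=\frac2{7K}.$$
So the second event has probability at least $5/7$.

The third event is that the forms $G_{i,l}$, $i\in I$, are completed to a basis by $t_l$, and also by $G_{1,l}$. Its probability is at least $1/8$.

Suppose that all three events occur. For the closed cells, (a) and (d) give $G_{i,l}u_l=0$. Hence $u_l\in\{0,u^*\}$ for a vector $u^*$ at which both $t_l$ and $G_{1,l}$ equal 1. Equation (d) for cell 1 gives $w^1=t_lv$. By the second event, the value $u_l=u^*$ extends to a solution of all the equations. So every element in the support of $v$ is linked. The expected number of linked elements in cell 1 is at least $4K\cdot\frac1{8B}\cdot\frac57\cdot\frac18$, which is an absolute constant. ∎

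**Theorem 1.** *Under assumption (A2), for all $n\ge1$ and $M\ge2$,*
$$\Delta_{n,M}(\{Q_0\})\ge cL^2\psi_n(M),$$
*where $c>0$ is an absolute constant.*

*Proof.* Put
$$m=M-1,\qquad K=\big\lceil(\sqrt n/m)^{1/2}\big\rceil,\qquad \pi=\frac1{2mK^2},\qquad A=\big\lceil64K(1-\pi)^{-n/3}\big\rceil .$$
Then $1/K\ge\psi_n(M)/3$ and $\pi\sqrt n\le1/2$.

Take $m$ disjoint copies of the construction above, with independent codes. Now let $\mathcal A$ denote the union of the copies, and $V_F$ the product of their spaces. A query is a random subset $Z\subset\mathcal A$ containing each element independently with probability $\pi$. Let $F$ be the set of elements that belong to no retained query. Let $\Omega$ be the event that $Z\cap F$ consists of a single element, and that this element is linked in its copy.

We first bound $\mathbf P(\Omega)$. The number $N$ of retained queries satisfies $|N-n/3|\le\sqrt n$ with probability at least $7/9$. Fix such a value of $N$. The elements then belong to $F$ independently with probability $p=(1-\pi)^N$. Since $(1-\pi)^{\sqrt n}\ge1/2$, we have $32K\le Ap\le130K$.

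Let $\Lambda$ be the total number of linked elements. Then
$$\mathbf P(\Omega\mid N)\ge\pi\,\mathbf E\big[\Lambda(1-\pi)^{|F|}\mid N\big]=\pi(1-p\pi)^{mKA}\,\mathbf E'\Lambda .$$
Here $\mathbf E'$ refers to the inclusion probability $p'=p(1-\pi)/(1-p\pi)$, which lies in $[p/2,p]$. Lemma 3 gives $\mathbf E'\Lambda\ge c_1mK$. Also $(1-p\pi)^{mKA}\ge4^{-p\pi mKA}\ge4^{-65}$. Thus $\mathbf P(\Omega)\ge c_2/K$ on average over the codes, with an absolute constant $c_2>0$. Fix codes for which this inequality holds.

Let $W=(w,u)$ and $(h_a)$ be as in Lemma 2, and put $\omega=(W,(h_a))$. The answer to a query $z$, and its sign, are
$$h(\omega,z)=(h_a,w_a)_{a\in z},\qquad s(\omega,z)=(-1)^{\sum_{a\in z}w_a}.$$
By (a), the values $w_a$ with $a\notin F$ are determined by $W+V_F$. Hence, given $\mathcal E$, the vector $W$ is uniform on a known coset of $V_F$.

Write $\ell_j$ and $t_{j,l}$ for the quantities $\ell$ and $t_l$ in copy $j$. Define
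$$\lambda_j=\sum_{l=1}^K4^{-l}(-1)^{t_{j,l}}\quad(j\le m),\qquad\lambda_M=1.$$
By (b), the part $\hat\lambda_j$ of this sum over $l<\ell_j$ is a function of $\mathcal E$.

Suppose that $\Omega$ occurs, with the linked element in copy $j$. Then $s(\omega,Z)=\theta(-1)^{t_{j,\ell_j}}$ for a sign $\theta$ determined by $(\mathcal E,Z)$, and $s(\omega,Z)$ has conditional variance 1. Set
$$g_j=4^{\ell_j}\theta,\qquad g_M=-4^{\ell_j}\theta\hat\lambda_j,$$
and let the other functions be zero. Then
$$\Big|s(\omega,Z)-\sum_k\lambda_kg_k\Big|\le\sum_{l\ge1}4^{-l}=\frac13 .$$
Outside $\Omega$, set $g_M=\mathbf E(s(\omega,Z)\mid\mathcal E,Z)$ and let the other functions be zero. It follows that $\Gamma\ge\frac89\mathbf P(\Omega)$. Lemma 1 completes the proof. ∎

The estimators in this proof are bounded. Rescaling them does not change their span, so Theorem 1 remains true if they are required to take values in $[-L,L]$.

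We turn to Gaussian errors. Erasures are no longer available, and we imitate them by random codes used at their decoding threshold.

**Theorem 2.** *Under assumption (A2), for $\sigma>0$ and $2\le M\le n$,*
$$\Delta_{n,M}\big(\{\mathcal N(0,\sigma^2)\}\big)\ge c\,\frac{(M/n)^{1/3}}{\log(2+n/M)},$$
*where $c>0$ depends only on $L$ and $\sigma$.*

*Proof.* All constants in this proof depend only on $L$ and $\sigma$, and $c$ may change from line to line. Let $K$ be the largest integer with $4(M-1)K^3\le n$.

If $K$ is bounded by a constant, then $M/n\ge c$. In that case take as estimators the indicators of $M$ disjoint sets of mass $1/n$, and let $f$ take independent values $\pm L$ on these sets. Each set contains no observation with probability at least $1/4$, so (4) is at least $L^2M/(4n)$. We may therefore assume that $K$ is large. We shall bound (4) from below by $c/(K\log K)$.

*Step 1. An experiment with one coefficient.* Let $q\in[K^{12},2K^{12})$ be a power of 2. For a large constant $C_1$, put
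$$\tau=\lceil C_1\log K\rceil,\qquad J=\lfloor K/(2\tau)\rfloor,\qquad r_l=\lceil K/4\rceil+\tau l\quad(1\le l\le J).$$
Note that $J\log q=O(K)$. Identify $K$ cells with distinct nonzero elements $i\in\mathbf F_q$.

Let $p_1,\dots,p_J$ be independent uniform polynomials over $\mathbf F_q$, with $\deg p_l<r_l$. Let $\eta_l\in\{-1,1\}$ be a fixed balanced function of $p_l(0)$, and put $\lambda=\sum_l2^{-l}\eta_l$. Cell $i$ has the index
$$a_i=(p_1(i),\dots,p_J(i),b_i)\in\mathcal I=\mathbf F_q^J\times\{1,\dots,N_0\},$$
where the $b_i$ are independent and uniform. Each $a_i$ is uniform on $\mathcal I$. Write $N=|\mathcal I|$.

A design point is a uniform pair $(i,x)$ with $x\in\{-1,1\}^{\mathcal I}$, and $f(i,x)=Lx_{a_i}$. Given the point and $a_i$, the response has density $\varphi(y)(1+x_{a_i}t(y))$. Here $t(y)=\tanh(Ly/\sigma^2)$, and $\varphi$ is the density of the equal mixture of $\mathcal N(\pm L,\sigma^2)$.

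Let $D$ be a sample of size $m\in[K^3/2,2K^3]$ from this experiment. Put $\Lambda_i(a)=\prod(1+x_at(Y))$, with the product over the observations in cell $i$. Given the numbers of observations in the cells, the variables $\log\Lambda_i(a_i)$ are independent sums of i.i.d. terms. These terms are nondegenerate, with finite moments and with a mean $I>0$.

Choose $N_0=\lceil q^{-J}e^{K^2I}\rceil$, so that $\log N=K^2I+O(1)$. Define
$$e_i=\log_q\big(N/\Lambda_i(a_i)\big),\qquad S(y)=\#\{i:e_i\le y\}.$$
Except with exponentially small probability, every cell contains at least $K^2/4$ observations. Given such counts, the Berry–Esseen theorem shows that $e_i$ falls in a given unit interval with probability $O(K^{-1}\log K)$. If $C_1$ is large enough, Chernoff's inequality then gives, with probability $1-O(K^{-10})$,
$$S(y+1)-S(y)\le\tau/5\quad\text{for all integers }|y|\le J+1.\tag{6}$$

*Step 2. Recovering the first digits.* For each $l\le J$, define a decoder $\mathcal D_l$ with stages $k=1,\dots,l$. At stage $k$ it searches each cell $i$ for an index $a$ whose first $k-1$ coordinates agree with the polynomials already found, and such that
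$$\Lambda_i(a)\ge Nq^{\,l+2-2k}.\tag{7}$$
If it finds such indices in $r_k$ cells, it estimates $p_k$ by interpolating their $k$-th coordinates. Otherwise it fails.

A *false alarm* at $(l,k)$ occurs if, for some $i$, an index $a\ne a_i$ shares its first $k-1$ coordinates with $a_i$ and satisfies (7). For $a\ne a_i$, the variable $\Lambda_i(a)$ has mean 1. By Markov's inequality, a false alarm at $(l,k)$ has probability at most $Kq^{-(l+1-k)}$. So the probability of any false alarm is $O(K^{-10})$. If there is none, every decoder that succeeds is correct, and $\mathcal D_l$ succeeds whenever
$$S(2k-l-2)\ge r_k\quad\text{for all }k\le l.\tag{8}$$

Let $\ell$ be the largest $l$ for which $\mathcal D_l$ succeeds, with $\ell=0$ if there is none. Let $\tilde\eta_1,\dots,\tilde\eta_\ell$ be the digits found by $\mathcal D_\ell$, and put
$$\rho=\sum_{k\le\ell}2^{\ell+1-k}(\eta_k-\tilde\eta_k).$$
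If $\ell=l$ and the first false alarm of $\mathcal D_l$ is at stage $k$, then $|\rho|\le4\cdot2^{l+1-k}$. Hence
$$\mathbf E\rho^2\le16K\sum_{l\le J}\sum_{k\le l}(4/q)^{l+1-k}=O(K^{-10}).\tag{9}$$

*Step 3. The later digits are hidden.* Let $\mathcal B_l$ be the event that $S(k+1)\ge r_k$ for some $k$ with $l\le k\le J$. We claim that, for every event $\Omega$ determined by $D$,
$$\mathbf E\big[\mathbf E(\eta_l\mid D)^2;\ \Omega\big]\le\mathbf P(\Omega\cap\mathcal B_l)+O(K^{-3}).\tag{10}$$

Let $\kappa_i(a)$ be the largest $k\in\{1,\dots,J\}$ such that $\Lambda_i(a)<Nq^{-k-1}$, or $0$ if there is none. Put $\kappa_i=\kappa_i(a_i)$. Then $\#\{i:\kappa_i<k\}=S(k+1)$ for $1\le k\le J$. For $0\le k\le J$ and $v\in\mathbf F_q^k$, define
$$\bar\Lambda_{i,k}(v)=\frac{q^k}N\sum_{a:\ a_{\le k}=v}\Lambda_i(a)\mathbf 1\{\kappa_i(a)=k\},$$
where $a_{\le k}$ denotes the first $k$ coordinates of $a$.

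Let $\mathbf P^0$ be the distribution under which the responses have density $\varphi$ and are independent of the design. Under $\mathbf P^0$, condition on the responses and on their cells. The variables $\Lambda_i(a)$, $a\in\mathcal I$, are then i.i.d. with mean 1. Thus $\bar\Lambda_{i,k}(v)$ has a conditional mean $\mu_{i,k}$ that does not depend on $v$, and $\sum_k\mu_{i,k}=1$.

For $k\ge1$, the variable $\bar\Lambda_{i,k}(v)$ is a sum of independent terms in $[0,1/q]$. By Chernoff's inequality, it falls below $\mu_{i,k}-K^{-5}$ with probability at most $e^{-K^2/2}$. There are only $e^{O(K)}$ values of $v$. Consequently,
$$\sum_{k=0}^J\mathbf E^0\min_v\bar\Lambda_{i,k}(v)\ge1-O(K^{-4}).\tag{11}$$

Using independent randomization, declare cell $i$ *regular* with probability
$$\min_v\bar\Lambda_{i,\kappa_i}(v)\Big/\bar\Lambda_{i,\kappa_i}\big((a_i)_{\le\kappa_i}\big).$$
Since $a_i$ is uniform, the total probability that cell $i$ is regular equals the left side of (11). So all cells are regular with probability $1-O(K^{-3})$.

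Add the numbers $\kappa_i$ and these declarations to the data. If all cells are regular, the posterior is proportional to the prior times $\prod_iW_i(a_i)$, where
$$W_i(a)=\Lambda_i(a)\mathbf 1\{\kappa_i(a)=\kappa_i\}\big/\bar\Lambda_{i,\kappa_i}(a_{\le\kappa_i}).$$
The average of $W_i$ over all coordinates after the first $\kappa_i$ is constant.

Suppose in addition that $\mathcal B_l$ does not occur. Integrate out the $b_i$, and then $p_J,p_{J-1},\dots,p_l$ in this order. When $p_k$ is reached, the factor of cell $i$ is the average of $W_i$ over the coordinates after the first $k$. This factor is constant if $\kappa_i\ge k$, so fewer than $r_k$ factors are nonconstant. The values of $p_k$ at the corresponding cells and at 0 are independent and uniform. Integration over $p_k$ therefore averages each factor over its $k$-th coordinate, which justifies the next step. At $k=l$, it shows that $p_l(0)$ is uniform under the posterior.

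Thus $\eta_l$ has mean zero given the enlarged data, unless $\mathcal B_l$ occurs or some cell is not regular. Jensen's inequality gives (10).

*Step 4. The gain from knowing $\lambda$.* For a sample $D$ of size $m$ and a new design point $X$, put
$$\Psi(m)=\sum_{l\le J}\mathbf E\big[\mathbf E(\eta_l\mid D)^2\big],\qquad\Gamma(m)=\mathbf E\,\frac{\mathrm{Cov}(\lambda,f(X)\mid D,X)^2}{\mathrm{Var}(\lambda\mid D)}.$$
We claim that
$$\Gamma(m)\ge c\big(\Psi(m+1)-\Psi(m)\big)-O(K^{-2}).\tag{12}$$

Let $D^+$ be $D$ with one more observation $(X,Y)$, where $X=(i,x)$. For a bounded function $\zeta$ of the indices and of $D$, write $\delta\zeta=\mathbf E(\zeta\mid D^+)-\mathbf E(\zeta\mid D)$. The Bayes formula gives
$$\delta\zeta=\frac{\mathrm{Cov}(\zeta,x_{a_i}\mid D,X)\,t(Y)}{1+\mathbf E(x_{a_i}\mid D,X)\,t(Y)}.$$
Since $\int\varphi/(1-|t|)<\infty$, it follows that
$$\mathbf E\big[\mathrm{Cov}(\zeta,f(X)\mid D,X)^2\mid D\big]\ge c\,\mathbf E\big[(\delta\zeta)^2\mid D\big].$$

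Apply this to
$$\zeta=2^{\ell+1}\Big(\lambda-\sum_{k\le\ell}2^{-k}\tilde\eta_k\Big)=\rho+\sum_{l>\ell}2^{\ell+1-l}\eta_l .$$
Given $D$, this is an affine function of $\lambda$, so it may replace $\lambda$ in the definition of $\Gamma(m)$. On the event $\Omega_1=\{\mathbf E(\rho^2\mid D)\le1\}$ we have $\mathrm{Var}(\zeta\mid D)\le9$. Hence
$$\Gamma(m)\ge c\,\mathbf E\big[(\delta\zeta)^2;\ \Omega_1\big].\tag{13}$$
By (9), both $\mathbf P(\Omega_1^c)$ and $\mathbf E(\delta\rho)^2$ are $O(K^{-10})$.

Next we show that only the digit $\ell+1$ matters:
$$\sum_{l\le J}\mathbf E\big[(\delta\eta_l)^2;\ l\ne\ell+1\big]=O(K^{-2}).\tag{14}$$
For $l\le\ell$, we have $\mathbf E[(\delta\eta_l)^2\mid D]\le\mathbf E[(\eta_l-\tilde\eta_l)^2\mid D]$. The bound on false alarms shows that these terms contribute $O(K^{-9})$.

For $l\ge\ell+2$, the decoder $\mathcal D_{l-1}$ fails on $D$, and $\mathbf E[(\delta\eta_l)^2\mid D]\le\mathbf E[\mathbf E(\eta_l\mid D^+)^2\mid D]$. Apply (10) to $D^+$, with $\Omega$ the event of this failure. Suppose that $\mathcal B_l$ occurs for $D^+$. One observation affects only one cell, so for $D$ we have $S(k+1)\ge r_k-1$ for some $k\ge l$. If (6) holds, then for every $k'\le l-1$,
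$$S(2k'-l-1)\ge r_k-1-\tfrac\tau5(k+l+2-2k')\ge r_k-1-\tfrac{4\tau}5(k-k')\ge r_{k'}.$$
By (8), the decoder $\mathcal D_{l-1}$ then succeeds, unless there is a false alarm. So each $l$ contributes $O(K^{-3})$, which proves (14).

Finally, $\Psi(m+1)-\Psi(m)=\sum_l\mathbf E(\delta\eta_l)^2$, and
$$\delta\zeta=\delta\eta_{\ell+1}+\delta\rho+\sum_{l\ge\ell+2}2^{\ell+1-l}\delta\eta_l,$$
with the convention $\eta_{J+1}=0$. Together with (13) and (14), this gives (12).

*Step 5. Choice of the sample size.* Put $m_\pm=K^3\pm C_2K^2$ for a large integer $C_2$. For $m=m_\pm$, the variable $e_i\log q$ has mean $\mp C_2KI+O(1)$ and variance $O(K^2)$. Recall that $(J+1)\log q=O(K)$. By Chebyshev's inequality, we can choose $C_2$ so that
$$\mathbf P(e_i\le J+1)\le0.01\ \text{ for }m=m_-,\qquad\mathbf P(e_i>-J)\le0.01\ \text{ for }m=m_+ .$$

For $m=m_-$, Markov's inequality gives $\mathbf P(\mathcal B_l)\le\mathbf P(S(J+1)\ge K/4)\le0.04$. By (10), $\Psi(m_-)\le0.05J$. For $m=m_+$, it gives $\mathbf P(S(-J)<r_J)\le0.05$. By (8), $\mathcal D_J$ then recovers all the digits with probability at least $0.9$, so that $\Psi(m_+)\ge0.6J$.

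Summing (12), we obtain $\sum_{m_-\le m<m_+}\Gamma(m)\ge cJ$. Hence this range contains a block of at most $K^{3/2}$ consecutive integers, starting at some $m_0$, over which the sum of $\Gamma(m)$ is at least $cJK^{-1/2}$.

Return to model (1). By (A2), we can place independent copies of the experiment on $M-1$ disjoint regions, each of mass $m_0/n$. Put $f=0$ elsewhere. By the definition of $K$, the total mass of these regions lies between a positive constant and $1/2$. The number of observations in a region is binomial with mean $m_0$. By the local limit theorem, it takes each value in the block with probability at least $cK^{-3/2}$.

Let $\lambda_j$ be the coefficient of copy $j$, and put $\lambda_M=1$. For $j<M$, define
$$f_{n,j}(x)=\frac{\mathrm{Cov}(\lambda_j,f(x)\mid D_n)}{\mathrm{Var}(\lambda_j\mid D_n)},$$
which vanishes outside region $j$. Also define
$$f_{n,M}(x)=\mathbf E(f(x)\mid D_n)-\sum_{j<M}\mathbf E(\lambda_j\mid D_n)f_{n,j}(x).$$
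Given $D_n$, on region $j$ the function $f^*_\lambda$ is the best affine predictor of $f$ from $\lambda_j$. The first term in (4) is minimized by the posterior mean. Therefore (4) is at least the total mass of the regions times the mean of $\Gamma$ at the binomial sample size. This is at least $cJ/K^2\ge c/(K\log K)$. ∎

## 3 Attainability of the lower bound

We now construct an aggregate that attains the bound of Theorem 1. It replaces a few responses by artificial ones, runs the estimators on the modified samples of size $n$, and uses the withheld responses for aggregation. It needs to know $L$, but not $P^X$, $\sigma$ or $\alpha$.

Fix an integer $k$ with $0\le k\le n/2$. To estimate $f$ at a point $x$, put $X_0=x$. Draw $Y_0',\dots,Y_k'$ independently and uniformly from $[-L,L]$, and set $Y_i'=Y_i$ for $i>k$.

For $i=0,\dots,k$, let $D^{(i)}$ consist of the $n$ pairs $(X_j,Y_j')$ with $j\in\{0,\dots,n\}\setminus\{i\}$, in an independent uniformly random order. Run the $M$ estimators on $D^{(i)}$, and let $\phi_i\in\mathbf R^M$ be the vector of their values at $X_i$.

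Let $\Pi$ be the orthogonal projector in $\mathbf R^{k+1}$ onto the subspace $\{(\lambda^{\top}\phi_i)_{i=0}^k:\lambda\in\mathbf R^M\}$. Define
$$\tilde f_n(x)=\mathbf E\Big[(1-\Pi_{00})\sum_{i=1}^k\Pi_{0i}Y_i\ \Big|\ D_n\Big],\tag{15}$$
where the expectation is over the artificial responses and the orderings. The expression in brackets is the predictor of Forster and Warmuth (2002).

**Theorem 3.** *Under assumption (A1), for any $P^X$, any estimators $f_{n,1},\dots,f_{n,M}$ and any $f\in\mathcal F_0$,*
$$R(\tilde f_n,f)\le\inf_{\lambda\in\mathbf R^M}R(f^*_\lambda,f)+L^2k\sqrt{\frac8{\alpha n}}+\frac{(4L^2+\sigma^2)M}{k+1}.\tag{16}$$
*In particular, take $k=\lfloor\sqrt M\,n^{1/4}/2\rfloor$ if $M\le\sqrt n$, and $k=0$ otherwise. Then (2) holds with*
$$\Delta_{n,M}=\big(L^2\sqrt{2/\alpha}+8L^2+2\sigma^2\big)\,\psi_n(M).$$

*Proof.* Let $(X_0,Y_0)$ be an additional independent observation from (1). For $0\le i\le k$, put
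$$\theta_i=f(X_i),\qquad\hat\theta_i=(1-\Pi_{ii})\sum_{j\ne i}\Pi_{ij}Y_j .$$
The construction is symmetric in the indices $0,\dots,k$. By this symmetry and Jensen's inequality,
$$R(\tilde f_n,f)\le\frac1{k+1}\sum_{i=0}^k\mathbf E(\hat\theta_i-\theta_i)^2 .$$

The pair $(\Pi,\theta)$ is independent of $\xi_0,\dots,\xi_k$. Condition on it, and write $r=\theta-\Pi\theta$ and $h_i=\Pi_{ii}\in[0,1]$. The conditional variance of $\hat\theta_i$ is at most $\sigma^2\sum_j\Pi_{ij}^2=\sigma^2h_i$. The conditional mean of $\theta_i-\hat\theta_i$ is
$$(1-h_i)r_i+h_i(2-h_i)\theta_i .$$
By convexity, its square is at most $r_i^2+4L^2h_i$. Since $\sum_ih_i\le M$, we obtain
$$R(\tilde f_n,f)\le\frac{\mathbf E|r|^2}{k+1}+\frac{(4L^2+\sigma^2)M}{k+1}.\tag{17}$$

It remains to compare $\mathbf E|r|^2$ with the risk of the oracle. Put $\beta=\alpha/2$, and let $P_0$ be the product of $P^X$ and the uniform distribution on $[-L,L]$. By (A1) and the bound $|f|\le L$, one observation has distribution $\beta P_0+(1-\beta)P_1$ for some probability measure $P_1$. Attach to each observation the label of the component from which it is drawn.

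Fix $\lambda\in\mathbf R^M$. Let $\varrho(b)\in[0,\infty]$ be the expectation of $\|f^*_\lambda-f\|^2$ for a sample of $b$ draws from $P_0$ and $n-b$ draws from $P_1$, independent and in random order. Then
$$R(f^*_\lambda,f)=\mathbf E\varrho(B'),\qquad B'\sim\mathrm{Bin}(n,\beta).$$

Let $B\sim\mathrm{Bin}(n-k,\beta)$ be the number of observations with index $i>k$ that are drawn from $P_0$. Given $B$, each $D^{(i)}$ is a sample of the kind just described, with $b=k+B$. The point $X_i$ is independent of it and has distribution $P^X$. By the definition of a projection, $|r|^2$ is at most $\sum_i(\lambda^\top\phi_i-\theta_i)^2$, and also at most $(k+1)L^2$. Therefore
$$\frac{\mathbf E|r|^2}{k+1}\le\mathbf E\min\{\varrho(k+B),L^2\}\le R(f^*_\lambda,f)+L^2\,\mathrm{TV}(k+B,B'),\tag{18}$$
where $\mathrm{TV}$ is the total variation distance between the distributions.

We can write $B'=B+B''$, with $B''\in\{0,\dots,k\}$ independent of $B$. The binomial distribution is unimodal, so $\mathrm{TV}(B,B+1)=\max_b\mathbf P(B=b)$. By Fourier inversion, this maximum is at most $(\mathrm{Var}\,B)^{-1/2}$. Since $\mathrm{Var}\,B\ge\alpha n/8$, we get
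$$\mathrm{TV}(k+B,B')\le k\sqrt{8/(\alpha n)}.$$
Combining this with (17) and (18), and taking the infimum over $\lambda$, proves (16).

For $M\le\sqrt n$, the last assertion follows by substituting the value of $k$. For $M>\sqrt n$, we have $\tilde f_n=0$, whose risk is at most $L^2$. ∎

Theorems 1 and 3 together give our main result.

**Corollary 1.** *Assume (A2), and let $\sigma^2\ge2L^2$ and $0<\alpha\le4/9$. Then*
$$\psi_n(M)=\min\big(1,\sqrt M\,n^{-1/4}\big)$$
*is an optimal rate of linear aggregation of arbitrary estimators for $\mathcal Q(\sigma,\alpha)$.*

For Gaussian errors, Theorems 2 and 3 give two bounds that do not match.

**Corollary 2.** *Assume (A2). For $\sigma>0$ and $2\le M\le n$,*
$$c\,\frac{(M/n)^{1/3}}{\log(2+n/M)}\le\Delta_{n,M}\big(\{\mathcal N(0,\sigma^2)\}\big)\le C\,\psi_n(M),$$
*where the positive constants $c$ and $C$ depend only on $L$ and $\sigma$.*

Finally, the condition on the density in (A1) cannot simply be dropped, although no such condition is needed for fixed functions. Assume (A2), and let $\xi_i=0$. Split $\mathcal X$ into sets of equal mass indexed by $z\in\mathbf F_2^{n+1}$. On the set $z$, let $f=L(-1)^{w^\top z}$, where $w$ is uniform on $\mathbf F_2^{n+1}$.

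With probability at least $1/4$, the observed vectors $z$ together with the first unit vector form a basis. Then $f$ is known on half of $\mathcal X$. On the other half it equals $(-1)^{w_1}$ times a known function of modulus $L$, and $w_1$ is uniform given the data. In that case let $f_{n,1}$ be this known function, extended by zero; otherwise let $f_{n,1}=0$. Let $f_{n,2}$ be the posterior mean of $f$, and take $\lambda=((-1)^{w_1},1)$. Then (4) gives $\Delta_{n,2}(\{\delta_0\})\ge L^2/8$ for every $n$.
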